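# ACCELERATED STOCHASTIC APPROXIMATION WITH DISCRETE OR DEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesten's algorithm changes its gain only when two successive observations have a negative inner product. The convergence theorem of Delyon and Juditsky for this algorithm is extended to fields with a Lyapunov function and a compact set of roots, and to noise whose law at the roots is merely weakly continuous and nonzero. Convergence has probability 1 if the gains are small or if stability conditions like theirs hold. For such noise their formula for the limit of the frequency $s_t/t$ of sign changes can fail. The correct limit is found for regular gains $\gamma(n)$ at a sufficiently stable, smooth root. In that setting, for independent identically distributed noise with finite nonsingular covariance, $s_t/t$ converges almost surely if and only if the noise satisfies an explicit balance condition or $n\gamma(n)/\log\log n\to\infty$. It converges in probability if and only if the noise is balanced or $n\gamma(n)\to\infty$.

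**Key words.** stochastic approximation, Kesten's algorithm, discrete noise, sign changes

**AMS subject classifications.** 62L20, 60F15

## 1. Introduction

Suppose that a root of a field $\varphi:R^N\to R^N$ is to be found from the noisy observations

$$y_t=\varphi(x_{t-1})+\xi_t. \tag{1}$$

The Robbins–Monro procedure [11] starts from a fixed $x_0$ and computes

$$x_t=x_{t-1}-\gamma_ty_t. \tag{2}$$

A gain chosen in advance may become small while $x_t$ is still far from the root. Kesten [6] proposed to index it by the number of sign changes observed so far. The multidimensional form of his rule is

$$\gamma_t=\gamma(s_t),\qquad s_1=s_2=1,\qquad s_{t+1}=s_t+I(y_t^Ty_{t-1}<0)\quad(t\ge2), \tag{3}$$

where $\gamma(n)$ is a deterministic sequence.

The basic result on (2)–(3) is due to Delyon and Juditsky [2, Thm. 1]. For a field with a single root $x^*$ they prove that $x_t\to x^*$ and $s_t/t\to P(\xi^T\xi'<0)$ almost surely, where $\xi,\xi'$ are independent copies of the noise at $x^*$. They require the noise law to be continuous in total variation at $x^*$, to charge no hyperplane through the origin there, and to charge every ball around the origin. This excludes every law with an atom, and so excludes sampling from a finite data set.

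Plakhov and Cruz [10], for $N=1$, and Cruz [1] treat counters with more general increments. In [1] the root is unique and the noise is independent and identically distributed (i.i.d.), with finite variance and a support containing a ball around the origin. The limit of $s_t/t$ is obtained there for differentiable increment functions, which excludes (3). Xu and Dai [13] use the frequency $s_t/t$ itself to tune the gain.

This paper strengthens both assertions of [2, Thm. 1]. In §2 we prove a convergence theorem that contains it. The noise may be discrete or have infinite variance, and there may be many roots. For small gains the noise may also be confined to a subspace and vanish nowhere.

In this generality *ties*, that is, pairs with $\xi^T\xi'=0$, can have positive probability. They are broken by the small error $x_t-x^*$, whose fluctuations therefore affect $s_t$ at first order. In §3 we find the limit of $s_t/t$ at a linearly stable root, for regular gains with $n\gamma(n)\to\infty$ and under local conditions on the noise. For i.i.d. noise with finite variance the limit is

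$$p=P(\xi^T\xi'<0)+\tfrac12P(\xi^T\xi'=0,\ \xi+\xi'\ne0). \tag{4}$$

Convergence holds in probability, and almost surely if $n\gamma(n)/\log\log n\to\infty$. Section 4 shows that neither gain condition can be weakened. Section 5 gives the necessary and sufficient conditions announced in the abstract, and §6 contains examples.

## 2. Convergence of Kesten's algorithm

Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$ and $\Gamma=\{x:\varphi(x)=0\}$, and let $d(x)$ be the distance from $x$ to $\Gamma$.

ASSUMPTION 1. The field $\varphi$ is continuous, and $\Gamma$ is nonempty and compact. Given $\mathcal F_{t-1}$, the law of $\xi_t$ is $P_{x_{t-1}}$, where $(P_x)$ is a kernel of centered laws. At every $z\in\Gamma$ the map $x\mapsto P_x$ is weakly continuous, and $P_z$ is not the point mass at $0$.

Under $P_x$ we write $y=\varphi(x)+\xi$.

ASSUMPTION 2. There are $r\in(1,2]$, $L>0$, and a differentiable $V\ge0$ such that, with $w=\varphi^T\nabla V$ and for all $x,v$,

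$$V(x+v)\le V(x)+v^T\nabla V(x)+L|v|^r,\qquad E_x|y|^r\le L(1+w(x)). \tag{5}$$

Moreover, $w_\epsilon=\inf\{w(x):d(x)\ge\epsilon\}>0$ for every $\epsilon>0$.

ASSUMPTION 3. $\gamma(n)>0$, $\sum\gamma(n)=\infty$, and $\sum\gamma(n)^r<\infty$.

For $z\in\Gamma$ and independent $\xi,\xi'$ with law $P_z$, put $p_-(z)=P(\xi^T\xi'<0)$ and $p_+(z)=P(\xi^T\xi'\le0)$.

*Comment.* Let $f$ be the average of finitely many functions $f_i$ with Lipschitz gradients, and let $y=\nabla f_i(x)$ for a uniformly drawn $i$. Suppose that $f$ is bounded below, $|\nabla f|$ is bounded away from zero outside a ball, and $|\nabla f_i|\le K(1+|\nabla f|)$. If no point is critical for all the $f_i$, then Assumptions 1 and 2 hold with $V=f-\inf f$. Convexity is not needed.

THEOREM 1. *Let Assumptions 1–3 hold. There is $\rho_0>0$, independent of $\gamma(\cdot)$ and $x_0$, with the following property. Choose $k_0$ so that $\gamma(k)\le\rho_0$ for $k\ge k_0$, and put $\Omega_0=\{\sup_ts_t\ge k_0\}$. Then, up to null sets:*

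(i) *On $\Omega_0$ we have $\sum\gamma_t^r<\infty$, $d(x_t)\to0$, and $\liminf s_t/t>0$. If $\Gamma$ is finite, $x_t$ converges to a root on $\Omega_0$.*

(ii) *For $z\in\Gamma$ the event $\{x_t\to z\}$ is contained in $\Omega_0$, and on this event*

$$0<p_-(z)\le\liminf s_t/t\le\limsup s_t/t\le p_+(z). \tag{6}$$

(iii) *$P(\Omega_0)=1$ if $\sup_n\gamma(n)\le\rho_0$. Without this bound, $P(\Omega_0)=1$ if the following three conditions hold.*

- (a) *For each value $\gamma$ of $\gamma(\cdot)$, all orbits of $x\mapsto x-\gamma\varphi(x)$ tend to $\Gamma$, and there are $R,\beta>0$ with $E_xV(x-\gamma y)\le V(x)-\beta$ for $|x|\ge R$.*
- (b) *$\inf_{|x|\le R}P_x(|\xi|\le\epsilon)>0$ for all $R,\epsilon>0$.*
- (c) *For $z\in\Gamma$ the support of $P_z$ spans $R^N$.*

*Comment.* The hypotheses of [2, Thm. 1] imply Assumptions 1–3 with $r=2$ and $\Gamma=\{x^*\}$. They also imply (a)–(c) and $p_-=p_+$. That theorem is therefore a special case.

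Some restriction is needed in (iii). Take $\varphi(x)=(1+2i)x$ in the complex plane, bounded i.i.d. noise, $\gamma(1)=1/2$, and $|x_0|$ large. Then $y_{t+1}=(1/2-i)y_t+O(1)$, no sign change occurs, and $|x_t|\to\infty$.

*Proof of Theorem 1.* The letters $K$ and $c$ stand for positive constants that may change from line to line. We use three classical facts about adapted sequences.

- If $U_t,a_t,b_t\ge0$ and $E(U_{t+1}|\mathcal F_t)\le U_t-a_t+b_t$, then $\sum a_t<\infty$ on $\{\sum b_t<\infty\}$ (Robbins and Siegmund [12]).
- A series of martingale differences $\eta_t$ converges on $\{\sum E(|\eta_t|^r|\mathcal F_{t-1})<\infty\}$ (Chow; see [4]).
- Events $C_t\in\mathcal F_{t+1}$ occur infinitely often on $\{\sum P(C_t|\mathcal F_t)=\infty\}$ (Lévy's lemma; see [4]).

The plan is to show that, at each level of the counter, the expected time spent near $\Gamma$ is bounded. The Lyapunov function controls the remaining time.

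Let $q(x,\gamma)=P(y^Ty'<0)$, where $y$ is observed at $x$ and then $y'$ is observed at $x-\gamma y$. For $t\ge0$ put

$$J_t=s_{t+3}-s_{t+2},\qquad q_t=E(J_t|\mathcal F_t)=q(x_t,\gamma_{t+1}).$$

The variables $J_t-q_t$ are bounded martingale differences along even $t$ and along odd $t$. Hence

$$s_n=\sum_{t<n}q_t+o(n)\quad\text{a.s.} \tag{7}$$

LEMMA 1. *For $z\in\Gamma$ we have $p_-(z)>0$, and all limit points of $q(x,\gamma)$ as $(x,\gamma)\to(z,0)$ lie in $[p_-(z),p_+(z)]$.*

*Proof.* With positive probability $\xi$ and $\xi'$ are both close to the same nonzero point, so $P(\xi^T\xi'>0)>0$. Since $E\xi^T\xi'=0$, we get $p_-(z)>0$. As $(x,\gamma)\to(z,0)$, the point $x-\gamma y$ tends to $z$ in probability. By weak continuity the law of $(y,y')$ tends to $P_z\otimes P_z$, and the portmanteau theorem applies. □

By compactness there are $\delta_1,\mu>0$ such that

$$q(x,\gamma)\ge\mu\qquad\text{if }d(x)\le\delta_1,\ \gamma\le\delta_1. \tag{8}$$

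LEMMA 2. *If $\gamma(k)\le\delta_1$, then $E\sum_tI(s_{t+1}=k,\ d(x_t)\le\delta_1)\le2/\mu$.*

*Proof.* By (8), $\mu$ times this expectation is at most $E\sum_tI(s_{t+1}=k)J_t$. The times with $s_{t+1}=k$ form an interval. Over any finite subinterval $[i,j]$ the sum of the $J_t$ is $s_{j+3}-s_{i+2}\le2$. □

*Part* (i). Choose $\rho_0\le\delta_1$ with $L^2\rho_0^{r-1}(1+1/w_{\delta_1})\le1/2$. By (5),

$$E(V(x_{t+1})|\mathcal F_t)\le V(x_t)-\gamma_{t+1}w(x_t)+L^2\gamma_{t+1}^r(1+w(x_t)).$$

Since $1\le I(d\le\delta_1)+w/w_{\delta_1}$, the right side is at most $V(x_t)-\gamma_{t+1}w(x_t)/2+b_t$, where

$$b_t=L^2\gamma_{t+1}^r\big[I(s_{t+1}\ge k_0,\ d(x_t)\le\delta_1)+(1+w(x_t))I(s_{t+1}<k_0)\big].$$

The first terms have a sum with finite expectation, by Lemma 2. On $\Omega_0$ the second terms vanish eventually. Hence on $\Omega_0$

$$\sum\gamma_{t+1}^rI(d(x_t)\le\delta_1)<\infty,\qquad\sum\gamma_{t+1}w(x_t)<\infty. \tag{9}$$

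It follows that $\sum\gamma_t^r<\infty$. Thus $s_t\to\infty$ and $\sum\gamma_t\ge\sum\gamma(n)=\infty$. By (5), (9), and Chow's theorem, $\sum\gamma_t\xi_t$ converges.

Fix $\epsilon>0$. By (9), $d(x_t)<\epsilon$ infinitely often. On $\{d\ge\epsilon\}$ we have $|\varphi|\le Kw$ by (5), so

$$\sum\gamma_{t+1}|\varphi(x_t)|I(d(x_t)\ge\epsilon)<\infty.$$

Let $j$ be the last time before $t$ with $d(x_j)<\epsilon$. Then $x_j-x_t$ is the sum of $\gamma_{j+1}\varphi(x_j)$ and segments of two convergent series, so it tends to zero. Therefore $\limsup d(x_t)\le\epsilon$, and $d(x_t)\to0$. We also have $x_t-x_{t-1}\to0$, which gives convergence when $\Gamma$ is finite. Finally, (7) and (8) give $\liminf s_t/t\ge\mu$.

*Part* (ii). Outside $\Omega_0$ the gain is eventually constant, so $x_t\to z$ would force $y_t\to0$. But $P_x(|y|>c)\ge c$ near $z$, and Lévy's lemma excludes this. Now (6) follows from (7) and Lemma 1.

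*Part* (iii). In the first case the argument above applies with $k_0=1$, so $s_t\to\infty$. In the second case, by the Markov property, it suffices to show that the chain with a constant gain $\gamma=\gamma(k)$ almost surely produces a sign change from any starting point.

By (c) and centering, $P_z(\xi^Tv<0)>0$ for all $z\in\Gamma$ and $|v|=1$. Weak continuity and compactness give an open set $U\supset\Gamma$ such that $P_x(y^Tv<0)\ge c$ for $x\in U$ and $v\ne0$.

The drift inequality in (a) makes the chain visit the ball $\{|x|\le R\}$ infinitely often. The noiseless orbit of any point of this ball enters $U$. So does any orbit that starts nearby and has small enough disturbances. By (b) and compactness, the chain goes from the ball to $U$ in a bounded number of steps with probability bounded below. Hence it visits $U$ infinitely often.

Infinitely many visits have $y_t\ne0$. This is clear if the chain also leaves $U$ infinitely often, and otherwise it follows from $P_x(y\ne0)\ge c$ on $U$. At each such visit $P(y_{t+1}^Ty_t<0|\mathcal F_t)\ge c$, and Lévy's lemma completes the proof. □

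## 3. The time scale in the presence of ties

Fix a root, which we place at $0$, and suppose that $\Omega_*=\{x_t\to0\}$ has positive probability. Convergence "on $\Omega_*$" refers to the measure $P(\cdot|\Omega_*)$. Write $p_\pm=p_\pm(0)$.

ASSUMPTION 4. The sequence $\gamma(n)$ is nonincreasing, and $\lambda(n)=n\gamma(n)$ is nondecreasing, with limit $\lambda_\infty\le\infty$.

ASSUMPTION 5. $\varphi(x)=Ax+o(|x|)$, and the eigenvalues of $A$ have real parts greater than $1/(2\lambda_\infty)$, where $1/\infty=0$. There is a random variable $Z\ge0$ with $EZ^2<\infty$ such that $P_x(|\xi|>a)\le P(Z>a)$ for all $a$ and all $x$ near $0$.

Let $S$ be the covariance of $P_0$, let $\Sigma$ solve $A\Sigma+\Sigma A^T=S$, and put $\pi=\mathcal N(0,\Sigma)$. We write $\pi f$ for $\int f\,d\pi$.

ASSUMPTION 6. For $\pi$-almost every $u$ the following limit exists:

$$Q(u)=\lim_{\gamma\to0,\ v\to u}q(\sqrt\gamma\,v,\gamma). \tag{10}$$

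If $p_-=p_+$, this holds by Lemma 1. It is also automatic in the usual models with ties.

PROPOSITION 1. *Under Assumptions 1 and 5, Assumption 6 holds in each of the following cases.*

(i) *The noise is i.i.d. In this case $\pi Q$ is given by* (4), *and for $\pi$-almost every $u$*

$$Q(u)=p_-+P(\xi^T\xi'=0,\ (\xi+\xi')^TAu<0). \tag{11}$$

(ii) *$S>0$ and $y_t=\psi(x_{t-1},\omega_t)$, where the $\omega_t$ are i.i.d. and each $\psi(\cdot,\omega)$ is real analytic near $0$.*

*Proof.* By Fubini's theorem and dominated convergence, it suffices to fix the two random inputs and show that the sign of $y^Ty'$ has a limit for $\pi$-almost every $u$.

(i) This is clear if $\xi^T\xi'\ne0$. If $\xi=\xi'=0$, then $y^Ty'=\gamma(|Au|^2+o(1))$, and $\pi\{0\}=0$. For any other tie $\zeta=\xi+\xi'\ne0$, and $y^Ty'=\sqrt\gamma(\zeta^TAu+o(1))$. Almost surely $\zeta$ lies in the range of $S$, so $2\zeta^T\Sigma A^T\zeta=\zeta^TS\zeta>0$. Thus $\Sigma A^T\zeta\ne0$, and under $\pi$ the variable $\zeta^TAu$ is a nondegenerate centered Gaussian. This gives (11) and (4).

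(ii) The product $y^Ty'$ is analytic in $(x,\gamma)$ near $(0,0)$. With $x=\sqrt\gamma\,v$ it takes the form $\sum_j\gamma^{j/2}R_j(v)$, where the $R_j$ are polynomials. Either they all vanish identically, or the first nonzero one determines the limiting sign outside its zero set. That set is $\pi$-null because $\Sigma>0$. □

THEOREM 2. *Let Assumptions 1–6 hold with $\lambda_\infty=\infty$. Then $s_t/t\to p=\pi Q$ in probability on $\Omega_*$. The convergence is almost sure on $\Omega_*$ if*

$$n\gamma(n)/\log\log n\to\infty. \tag{12}$$

*Comment.* For i.i.d. noise, (4) shows that $p$ equals the value $p_-$ of [2] if and only if ties have probability zero.

We prove Theorem 2 through an ergodic theorem for the normalized errors $u_t=x_t/\sqrt{\gamma_{t+1}}$. For deterministic gains, results of this type are due to Pelletier [9]. The use of the Poisson equation of the limiting diffusion is familiar from Lamberton and Pagès [7]. Critical weights in almost sure central limit theory are studied by Hörmann [5]. In our problem the gains depend on the averages being studied, and $Q$ may be discontinuous.

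*Proof of Theorem 2.* Put $\kappa=p_-/4$. For a small $\delta>0$, call a time $t$ *regular* if $t\ge1/\delta$, $|x_t|\le\delta$, and $s_{t+1}\ge\kappa(t+1)$. By (6), all large times are regular on $\Omega_*$. Assumption 4 gives

$$\gamma(t+1)\le\gamma_{t+1}\le\gamma(t+1)/\kappa, \tag{13}$$

the first inequality always and the second at regular times.

For use in §4 we allow a change of measure. Let $\theta:R^N\to R^N$ be bounded and Borel, with supremum norm $\|\theta\|$. At each regular time $t$, with $(x,u,\gamma)=(x_t,u_t,\gamma_{t+1})$, multiply the conditional law of $\xi_{t+1}$ by the density

$$D=1+\sqrt\gamma\,\theta(u)^T(\hat\xi-E_x\hat\xi),\qquad\hat\xi=\xi I(|\xi|\le\gamma^{-1/4}).$$

For small $\delta$ we have $|D-1|\le2\|\theta\|\gamma^{1/4}\le1/2$. Denote the resulting law by $P^\theta$, so that $P^0=P$. Weak continuity and the domination by $Z$ give

$$E_x(D\xi)=\sqrt\gamma\,(S\theta(u)+o(1)),\quad E_x(D\xi\xi^T)=S+o(1),\quad E_xD^2\le1+\gamma\|\theta\|^2EZ^2, \tag{14}$$

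where $o(1)$ tends to zero with $\delta$, uniformly over regular times. Define

$$\mathcal L_\theta H(u)=-(Au+S\theta(u))^T\nabla H(u)+\tfrac12\operatorname{tr}(S\nabla^2H(u)).$$

For a function $H$ write $H_t=H(u_t)/\gamma_{t+1}$, and put $\ell_t=1+|u_t|$.

LEMMA 3. *Let $H$ have bounded derivatives of orders 1, 2, and 3. There is $K$, independent of $\theta$, such that for every $\theta$, every $\epsilon>0$, and all small enough $\delta$, at regular times*

$$H_{t+1}-H_t=\mathcal L_\theta H(u_t)+\eta_{t+1}+e_t,\qquad|e_t|\le\epsilon\ell_t+\frac{K\ell_{t+1}}{\lambda(s_{t+1})}. \tag{15}$$

*Here $E^\theta(\eta_{t+1}|\mathcal F_t)=0$ and $|\eta_{t+1}|\le K\gamma(t+1)^{-1/2}(1+|\xi_{t+1}|)$.*

*Proof.* Let $\bar u=x_{t+1}/\sqrt\gamma=u-\sqrt\gamma\,y_{t+1}$ and $\eta_{t+1}=\gamma^{-1}[H(\bar u)-E^\theta(H(\bar u)|\mathcal F_t)]$. The bound on $\eta_{t+1}$ holds because $H$ is Lipschitz.

Expand $H(\bar u)$ to second order at $u$. The remainder is at most $K\gamma\min(|y_{t+1}|^2,\sqrt\gamma|y_{t+1}|^3)$, and its conditional mean is $\gamma\,o(1)$ by domination. Since $\varphi(x)=\sqrt\gamma(Au+o(1)|u|)$, we obtain from (14)

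$$\gamma^{-1}[E^\theta(H(\bar u)|\mathcal F_t)-H(u)]=\mathcal L_\theta H(u)+o(1)\ell_t.$$

It remains to compare $H(\bar u)/\gamma$ with $H_{t+1}$. These are the values of $a\mapsto aH(\sqrt a\,x_{t+1})$ at the ends of $[1/\gamma_{t+1},1/\gamma_{t+2}]$. On this interval the derivative is bounded by $K\ell_{t+1}$. The length of the interval is at most $1/\lambda(s_{t+1})$, because $(n+1)/\lambda(n+1)-n/\lambda(n)\le1/\lambda(n)$. □

Put $\eta_{t+1}=0$ if $t$ is not regular, and let $M_n^H=\sum_{t\le n}\eta_t$. Then

$$E^\theta\big((M_n^H-M_m^H)^2\,\big|\,\mathcal F_m\big)\le Kn^2/\lambda(n),\qquad m<n. \tag{16}$$

LEMMA 4. *Let $\theta=0$. If $\lambda_\infty=\infty$, then $M_n^H/n\to0$ in probability. Under* (12) *the convergence is almost sure.*

*Proof.* The first claim follows from (16). For the second we use the truncation customary in the law of the iterated logarithm, ignoring finitely many terms. Let $b_t=(t/\log\log t)^{1/2}$. Let $\eta_t'$ be $\eta_tI(|\xi_t|\le b_t)$ minus its conditional mean, and put $\eta_t''=\eta_t-\eta_t'$.

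For large $t$ we have $\gamma(t)^{-1/2}\le b_t$ and $b_t/t\le K(b_t-b_{t-1})$. Therefore

$$\sum_tE|\eta_t''|/t\le KE\Big[Z\sum_t(b_t-b_{t-1})I(b_t<Z)\Big]\le KEZ^2.$$

By Kronecker's lemma, $\sum_{t\le n}\eta_t''=o(n)$.

For $t\le n$ the $|\eta_t'|$ are bounded by $b=Kn(\lambda(n)\log\log n)^{-1/2}$, and their conditional variances add up to at most $v=Kn^2/\lambda(n)$. Freedman's inequality [3] gives

$$P\Big(\max_{j\le n}\Big|\sum_{t\le j}\eta_t'\Big|\ge\epsilon n\Big)\le2\exp\Big(-\frac{\epsilon^2n^2}{2(v+b\epsilon n)}\Big).$$

By (12) this is at most $(\log n)^{-2}$ for large $n$. Apply the Borel–Cantelli lemma along $n=2^k$. □

Let $T>0$ solve $A^TT+TA=I$, and put $W(u)=C(1+u^TTu)^{1/2}$. Fix $C$ so large that $W(u)\ge1+|u|$ and

$$\mathcal L_\theta W(u)\le K_\theta-2(1+|u|)$$

for some $K_\theta>0$. Since $\nabla W$ is bounded, $C$ need not depend on $\theta$. For constant $\theta$ put $\pi_\theta=\mathcal N(-A^{-1}S\theta,\Sigma)$. A *test function* is a bounded function with bounded derivatives of all orders.

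LEMMA 5. *Let $\lambda_\infty=\infty$, let $\theta$ be constant, and let $f$ be a test function. There is a function $H$ as in Lemma 3 with the following property. For $0<\epsilon\le1/2$ and small enough $\delta$, if $m<n$ and all times in $[m,n)$ are regular, then*

$$\tfrac12W_n+\sum_{t=m}^{n-1}\ell_t\le B_{m,n}:=W_m+K_\theta(n-m)+|M_n^W-M_m^W|, \tag{17}$$

$$\Big|\sum_{t=m}^{n-1}(f(u_t)-\pi_\theta f)\Big|\le5\epsilon B_{m,n}+\frac{K(\epsilon)}{\gamma(n+1)}+|M_n^H-M_m^H|. \tag{18}$$

*Proof.* Let $U_\tau^u$ be the Ornstein–Uhlenbeck process with generator $\mathcal L_\theta$ started at $u$. Its stationary law is $\pi_\theta$, and $U_\tau^u=e^{-A\tau}u+U_\tau^0$. Hence

$$|Ef(U_\tau^u)-\pi_\theta f|\le K\min(1,e^{-c\tau}(1+|u|)),$$

and the derivatives of $Ef(U_\tau^u)$ in $u$ are $O(e^{-c\tau})$. Thus $H(u)=-\int_0^\infty(Ef(U_\tau^u)-\pi_\theta f)\,d\tau$ has bounded derivatives and solves $\mathcal L_\theta H=f-\pi_\theta f$. It grows at most logarithmically, so $|H|\le\epsilon W+K(\epsilon)$.

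For small $\delta$ we have $\gamma_{n+1}\le1$, and hence $\ell_n\le W_n$. Moreover, the errors in (15) for both $W$ and $H$ satisfy $|e_t|\le\epsilon(\ell_t+\ell_{t+1})$. Consequently

$$\sum_{t=m}^{n-1}|e_t|\le2\epsilon\Big(\tfrac12W_n+\sum_{t=m}^{n-1}\ell_t\Big).$$

Summing (15) for $W$ gives (17). Now sum (15) for $H$. The errors contribute at most $2\epsilon B_{m,n}$, and $|H_m|+|H_n|\le3\epsilon B_{m,n}+K(\epsilon)/\gamma(n+1)$. This proves (18). □

LEMMA 6. *Let $\pi'\ll\pi$ be a probability measure and let $\epsilon>0$. There are test functions $f_\pm$ such that $|\pi'f_\pm-\pi'Q|\le\epsilon$ and, for all small enough $\gamma$,*

$$f_-(u)\le q(\sqrt\gamma\,u,\gamma)\le f_+(u)\qquad\text{for all }u.$$

*Proof.* Put $f_k(u)=\sup\{q(\sqrt\gamma\,v,\gamma)-k|u-v|:v\in R^N,\ \gamma\le1/k\}$. This function is Lipschitz, takes values in $[0,1]$, and majorizes $q(\sqrt\gamma\,u,\gamma)$ for $\gamma\le1/k$. It tends to $Q(u)$ wherever (10) exists, so $\pi'f_k\to\pi'Q$. To obtain $f_+$, take $k$ large, mollify, and add a small constant. The same construction applied to $1-q$ gives $1-f_-$. □

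We can now finish the proof, with $\theta=0$. On $\Omega_*$, inequalities (17) and (18) hold for some finite random $m$ and all $n>m$. By Lemma 4, $B_{m,n}/n\to K_0$ and $M_n^H/n\to0$ in probability, and almost surely under (12). Also $n\gamma(n+1)\to\infty$. As $\epsilon$ is arbitrary, $n^{-1}\sum_{t<n}f(u_t)\to\pi f$ in the same sense for every test function $f$. Lemma 6 and (7) give the theorem. □

## 4. Necessity of the conditions on the gain

THEOREM 3. *Let Assumptions 1–6 hold, let $S>0$, and suppose that $Q$ is not almost everywhere constant.*

(i) *If* (12) *fails, then almost surely on $\Omega_*$ the sequence $s_t/t$ has no limit.*

(ii) *If $\lambda_\infty<\infty$, then $s_t/t$ has no limit in probability on $\Omega_*$, not even a random one.*

*Proof.* We use the change-of-measure method for lower bounds in large deviations. The aim is to make the block frequency $\sigma_m=(s_{2m}-s_m)/m$ take a prescribed value. We first record a mean square bound. Let $\nu_j$ be the first time $t\ge j$ that is not regular. Then $\Omega_*\subset\bigcup_j\{\nu_j=\infty\}$.

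LEMMA 7. *Under Assumptions 1–5, for small $\delta$ and $t\ge j$, we have $E|x_t|^2I(t<\nu_j)\le K(j)\gamma(t)$.*

*Proof.* Choose $a>1/\lambda_\infty$ smaller than twice the real part of every eigenvalue of $A$. Let $T_1>0$ solve $A^TT_1+T_1A=aT_1+I$, and put $X_t=x_t^TT_1x_t$. By (13), at regular times

$$E(X_{t+1}|\mathcal F_t)\le(1-a\gamma(t+1))X_t+K\gamma(t+1)^2.$$

Also $\gamma(t)/\gamma(t+1)\le1+1/t=1+(1/\lambda_\infty+o(1))\gamma(t+1)$. Hence $z_t=EX_tI(t<\nu_j)/\gamma(t)$ satisfies $z_{t+1}\le(1-c\gamma(t+1))z_t+K\gamma(t+1)$ for large $t$, and is bounded. □

Let $m$ be large and suppose that $s_{m+1}\ge2\kappa(m+1)$. For $m\le t\le2m$ we then have $\gamma(m)/3\le\gamma_{t+1}\le\gamma(m)/\kappa$, and $t$ is regular exactly when $|x_t|\le\delta$. Put

$$n=\min\big(2m,\ \inf\{t\ge m:|x_t|>\delta\}\big).$$

The bound on $|D-1|$ gives $E^\theta(J_t|\mathcal F_t)=q_t+O(\gamma_{t+1}^{1/4})$. Splitting into even and odd times, we obtain, uniformly in the past,

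$$E^\theta\Big(\Big|\sigma_m-\frac1m\sum_{t=m}^{2m-1}q_t\Big|\ \Big|\ \mathcal F_m\Big)\to0. \tag{19}$$

By (14) and the Cauchy–Schwarz inequality, every event $F\in\mathcal F_{2m}$ satisfies

$$P(F|\mathcal F_m)\ge P^\theta(F|\mathcal F_m)^2\exp\big(-\kappa^{-1}EZ^2\|\theta\|^2\lambda(m)\big). \tag{20}$$

*Case 1: $\lambda_\infty=\infty$ and* (12) *fails.* There is $c_0>0$ with $\sum_k\exp(-c_0\lambda(2^k))=\infty$. Otherwise monotonicity of the terms would give $k\exp(-c\lambda(2^k))\to0$ for every $c>0$, which implies (12). The series with terms

$$a_k=\exp(-c_0\lambda(2^k))I(\lambda(2^k)\le k)$$

also diverges. We consider only $m=2^k$ with $a_k>0$.

A nondegenerate Gaussian location family whose means fill an open set is complete. Since $Q$ is not almost everywhere constant, there is therefore a constant $\theta$ with

$$\kappa^{-1}EZ^2|\theta|^2\le c_0,\qquad\Delta=|\pi_\theta Q-p|>0.$$

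Let $G_m=\{s_{m+1}\ge2\kappa(m+1),\ W_m\le(2K_0+1)m\}$. By (6), Lemma 4, and (17) with $\theta=0$, we have $P(\Omega_*\setminus G_m)\to0$.

The next statements hold with $P^\theta(\cdot|\mathcal F_m)$-probability tending to 1, uniformly on $G_m$. By (16) and Doob's inequality, the martingale terms in (17) and (18) are $o(m)$. Thus $B_{m,n}\le Km$, with $K$ independent of $\epsilon$, and

$$|x_n|\le\gamma_{n+1}^{3/2}W_n\le K\lambda(m)^{3/2}m^{-1/2}<\delta.$$

Hence $n=2m$. Apply Lemma 6 to $\pi_\theta$ with accuracy $\Delta/8$, then (18) to $f_\pm$ with $\epsilon$ small, and then (19). This yields $|\sigma_m-\pi_\theta Q|\le\Delta/2$.

By (20), for large $k$,

$$P(|\sigma_{2^k}-p|\ge\Delta/2\,|\,\mathcal F_{2^k})\ge\tfrac12a_kI(G_{2^k}).$$

We have $\sum_{k\le j}a_kP(\Omega_*\setminus G_{2^k})=o(\sum_{k\le j}a_k)$, so $\sum a_kI(G_{2^k})=\infty$ almost surely on $\Omega_*$. By Lévy's lemma, $|\sigma_{2^k}-p|\ge\Delta/2$ infinitely often. On the other hand, wherever $s_t/t$ converges on $\Omega_*$, its limit is almost surely $p$ by Theorem 2, and then $\sigma_m\to p$. This proves (i) in Case 1.

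*Case 2: $\lambda_\infty<\infty$.* Put $G_m^R=\{s_{m+1}\ge2\kappa(m+1),\ |u_m|\le R\}$. By Lemma 7,

$$\lim_{R\to\infty}\limsup_mP(\Omega_*\setminus G_m^R)=0. \tag{21}$$

Fix $\epsilon>0$ and a point $v$ at which $Q(v)$ exists. We steer $u_t$ toward $v$ by taking

$$H(u)=(1+|u-v|^2)^{1/2},\qquad\theta(u)=\Lambda S^{-1}\nabla H(u),\qquad\Lambda>0.$$

Then $\mathcal L_\theta H\le KH-\Lambda|\nabla H|^2$, and on the block $\ell_t\le KH(u_t)\le K'H_t/m$. Lemma 3 gives, for $m\le t<n$,

$$(1-K/m)E^\theta(H_{t+1}|\mathcal F_t)\le(1+K/m)H_t-\Lambda|\nabla H(u_t)|^2.$$

Here $\delta$ depends on $\Lambda$ but $K$ does not. Put $\beta=(1-K/m)/(1+K/m)$, multiply by $\beta^{t-m}$, and sum up to $n$. Since $\beta^m\ge c$ for large $m$, on $G_m^R$ we get

$$E^\theta\Big(H_n+\Lambda\sum_{t=m}^{n-1}|\nabla H(u_t)|^2\ \Big|\ \mathcal F_m\Big)\le KH_m\le K(R)m.$$

If $n<2m$, then $H_n\ge c(\delta)m^{3/2}$, so this event has conditional probability $O(m^{-1/2})$.

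By (10) there is a ball around $v$ such that $|q_t-Q(v)|\le\epsilon/4$ whenever $u_t$ lies in it and $m$ is large. Outside this ball $|\nabla H|$ is bounded away from zero. Choose $\Lambda$ so large that, with conditional probability at least $3/4$, at most $\epsilon m/4$ times of $[m,n)$ are spent outside the ball. By (19) and (20), for large $m$,

$$P(|\sigma_m-Q(v)|\le\epsilon\,|\,\mathcal F_m)\ge c(R,v,\epsilon)>0\quad\text{on }G_m^R. \tag{22}$$

Take $v_1,v_2$ with $Q(v_1)\ne Q(v_2)$, and put $\epsilon=|Q(v_1)-Q(v_2)|/4$. By (21), almost every point of $\Omega_*$ belongs, for some integer $R$, to infinitely many $G_{2^k}^R$. By (22) and Lévy's lemma, $\sigma_{2^k}$ comes within $\epsilon$ of each $Q(v_i)$ infinitely often. This proves (i).

The $\mathcal F_m$-measurable number $s_m/m$ is at distance at least $2\epsilon$ from one of the $Q(v_i)$. So $F_m=\{|\sigma_m-s_m/m|\ge\epsilon\}$ has conditional probability at least $c(R)$ on $G_m^R$. Since $P(\Omega_*|\mathcal F_m)\to I(\Omega_*)$ in $L^1$,

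$$P(F_m\cap\Omega_*)=E[P(F_m|\mathcal F_m)I(\Omega_*)]+o(1).$$

By (21) this stays bounded away from zero. As $\sigma_m-s_m/m=2(s_{2m}/(2m)-s_m/m)$, assertion (ii) follows. □

## 5. Independent identically distributed noise

Call an i.i.d. noise *balanced* if

$$P(\xi^T\xi'=0,\ (\xi+\xi')^Tv<0)$$

has the same value for Lebesgue-almost every $v$. Symmetric laws and laws without ties are balanced.

THEOREM 4. *Let Assumptions 1–5 hold, and let the noise be i.i.d. with $S>0$. Suppose that $\varphi(x)=Ax+O(|x|^{1+\alpha})$ for some $0<\alpha\le1$. Then, on $\Omega_*$:*

(i) *$s_t/t$ converges almost surely if and only if the noise is balanced or $n\gamma(n)/\log\log n\to\infty$.*

(ii) *$s_t/t$ converges in probability if and only if the noise is balanced or $n\gamma(n)\to\infty$.*

*In both cases the limit is* (4).

*Proof.* By (11), balance means that $Q=p$ almost everywhere. In view of Theorems 2 and 3, it remains to prove almost sure convergence in this case. The main step is to show that $x_t$ spends little time very close to a hyperplane. We use a discrete form of Tanaka's local time argument.

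LEMMA 8. *For $v\ne0$ and $C>0$, the set $\mathcal T=\{t:|v^Tx_t|\le C(\gamma_{t+1}+|x_t|^{1+\alpha})\}$ has density zero almost surely on $\Omega_*$.*

*Proof.* Fix $j$, take $m$ large, and put $g=\gamma(m)$, $h=g^{1/2+\alpha/4}$, and $Y_t=v^Tx_t$. We count only times $t\in[m,2m)$ with $t<\nu_j$. At these times $g/2\le\gamma_{t+1}\le g/\kappa$. If $t\in\mathcal T$, then either $|Y_t|\le h$ or $C|x_t|^{1+\alpha}>h/2$. By Lemma 7, the expected number of times of the second kind is at most $Kmg^{\alpha/4}$.

Let $\chi$ be a convex function with $\chi'(z)=\max(-2h,\min(z,2h))$. Then

$$\chi(z+a)-\chi(z)\ge\chi'(z)a+\tfrac12a^2I(|z|\le h,\ |a|\le h).$$

Since $h/g\to\infty$ and $v^TSv>0$, it follows that

$$E(\chi(Y_{t+1})-\chi(Y_t)|\mathcal F_t)\ge-Khg|x_t|+cg^2I(|Y_t|\le h).$$

Sum over the times considered and take expectations. The function $\chi$ is $2h$-Lipschitz. Splitting the total increment of $Y_t$ into drift and noise, and using Lemma 7, we bound the left side by $Kh(mg^{3/2}+m^{1/2}g)$. This is at most $Khmg^{3/2}$, because $mg\ge\lambda(1)$. The terms $Khg|x_t|$ contribute the same order. Hence the expected number of times with $|Y_t|\le h$ is at most $Khmg^{-1/2}=Kmg^{\alpha/4}$.

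Finally, $mg^2\le\sum\gamma(n)^2<\infty$, so $g^{\alpha/4}$ is summable along $m=2^k$. Thus $\mathcal T$ has density zero almost surely on $\{\nu_j=\infty\}$. □

Fix two vectors $\xi,\xi'$, and put

$$\zeta=\xi+\xi',\qquad y=\varphi(x_t)+\xi,\qquad y'=\varphi(x_t-\gamma_{t+1}y)+\xi'.$$

We work on $\Omega_*$ with $t$ large. If $\xi^T\xi'\ne0$, then $y^Ty'$ has the sign of $\xi^T\xi'$. If $\xi=\xi'=0$, then $y^Ty'=|Ax_t|^2+o(|x_t|^2)\ge0$. For any other tie,

$$y^Ty'=\zeta^TAx_t+O(\gamma_{t+1}+|x_t|^{1+\alpha}).$$

By Lemma 8, outside a set of times of density zero, $\zeta^TAx_t$ is then nonzero and has the sign of $y^Ty'$.

Let $\tilde Q(u)$ be the right side of (11), and let $R(u)=P(\xi^T\xi'=0,\ \zeta\ne0,\ \zeta^TAu=0)$. Integrating over $\xi,\xi'$, by Fubini's theorem and dominated convergence,

$$\frac1n\sum_{t<n}\big(|q_t-\tilde Q(x_t)|+R(x_t)\big)\to0\quad\text{a.s. on }\Omega_*.$$

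Every $u$ is a limit of points at which $\tilde Q=p$, so $|\tilde Q(u)-p|\le R(u)$. Hence $n^{-1}\sum_{t<n}q_t\to p$, and (7) completes the proof. □

## 6. Examples

In both examples $\varphi(x)=x$ and the noise is i.i.d.

First let $\xi$ be uniform on the $2N$ vectors $\pm e_i$, and let $\gamma(n)=1/(n+n_0)$ with $n_0$ large. Theorem 1 gives $x_t\to0$ almost surely. The noise is symmetric, so Theorem 4 gives $s_t/t\to1/2$ almost surely. In contrast, $P(\xi^T\xi'<0)=1/(2N)$. Applied outside its hypotheses, the formula of [2] would overestimate the asymptotic gain by a factor of $N$.

Next let $N=1$, and let $\xi+1$ be Poisson with mean 1. Conditions (a)–(c) of Theorem 1 hold for gains below 2, so $x_t\to0$ almost surely. Here $p_-=2e^{-1}-4e^{-2}\approx0.194$, while (4) gives $p=3e^{-1}-5e^{-2}\approx0.427$. The noise is not balanced: $Q(u)\approx0.465$ for $u>0$ and $Q(u)\approx0.389$ for $u<0$. All three types of behavior occur.

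| $\gamma(n)$ | Behavior of $s_t/t$ |
|---|---|
| $n^{-2/3}$ | converges to $p$ almost surely |
| $n^{-1}\log\log(n+15)$ | converges to $p$ in probability, but almost surely has no limit |
| $n^{-1}$ | has no limit in probability |

## REFERENCES

[1] P. Cruz, *Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case*, arXiv:1105.5231, 2011.

[2] B. Delyon and A. Juditsky, *Accelerated stochastic approximation*, SIAM J. Optim., 3 (1993), pp. 868–881.

[3] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975), pp. 100–118.

[4] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[5] S. Hörmann, *Critical behavior in almost sure central limit theory*, J. Theoret. Probab., 20 (2007), pp. 613–636.

[6] H. Kesten, *Accelerated stochastic approximation*, Ann. Math. Statist., 29 (1958), pp. 41–59.

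[7] D. Lamberton and G. Pagès, *Recursive computation of the invariant distribution of a diffusion*, Bernoulli, 8 (2002), pp. 367–405.

[8] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, and S. T. Maguluri, *Almost sure convergence of stochastic approximation: An interplay of noise and step size*, arXiv:2602.10580, 2026. (Treats the gain condition of Assumption 3 for deterministic gains.)

[9] M. Pelletier, *An almost sure central limit theorem for stochastic approximation algorithms*, J. Multivariate Anal., 71 (1999), pp. 76–93.

[10] A. Plakhov and P. Cruz, *A stochastic approximation algorithm with step-size adaptation*, J. Math. Sci., 120 (2004), pp. 964–973.

[11] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist., 22 (1951), pp. 400–407.

[12] H. Robbins and D. Siegmund, *A convergence theorem for nonnegative almost supermartingales and some applications*, in Optimizing Methods in Statistics, J. S. Rustagi, ed., Academic Press, New York, 1971, pp. 233–257.

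[13] Z. Xu and Y.-H. Dai, *New stochastic approximation algorithms with adaptive step sizes*, Optim. Lett., 6 (2012), pp. 1831–1846.
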